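# The Communication Complexity of Sampling Wasserstein Barycenters: A Sharp Threshold at Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $m$ agents must exchange to draw a single point from an approximate Wasserstein barycenter of their measures. The cost is the squared Euclidean distance, and each measure is uniform on a subset of $\{0,1\}^d$. Forwarding one raw sample takes $d$ bits and achieves approximation ratio $2$. We prove that no protocol with polynomial communication achieves any smaller constant ratio, even with unlimited interaction and computation. Ratio $2-\delta$ requires $2^{\Omega_\delta(d)}$ bits when $m\ge(48/\delta)^2$, and $2^{d^{\Omega(1/\log(2/\delta))}}$ bits for every fixed $m\ge2$. For fixed $m$, the first bound is tight up to the constant in the exponent. As a consequence, sampling an entropy-regularized semi-discrete barycenter on $n$ points requires $n^{\Omega(1)}$ bits in the worst case, for a large constant number of agents, a small constant accuracy, and regularization at most a small multiple of $1/\log n$.

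## 1 Introduction

The Wasserstein barycenter (WB) [1] averages probability measures in a way that respects the geometry of the underlying space. When the measures are held by different agents, communication becomes a main cost of computing it. The decentralized methods of [2, 3] exchange vectors indexed by the $n$ support points of the barycenter. Krawtschenko, Uribe, Gasnikov and Dvurechensky [4] observed that these vectors are probability distributions, so an agent can send a few samples in their place. The messages become short, but the total remains $\widetilde O(mn/\varepsilon^2)$ bits on expander networks, and $n$ typically grows exponentially with the dimension.

This raises the question of whether communicating by samples can remove the dependence on $n$ altogether. Writing down a barycenter takes many bits, but drawing a point from it might not. Indeed, the primal-dual guarantee in [4] concerns the *expectation* of the output vector, which is the law of one point drawn from that vector. Arguments based on output length say nothing about this task. Neither do statistical or computational lower bounds, since we let the agents know their measures exactly and compute for free.

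We answer the question in the negative and find the exact ratio at which cheap protocols stop. The main **contributions** of this paper are:

- We show that sampling a $(2-\delta)$-approximate barycenter of $m\ge(48/\delta)^2$ measures on $\{0,1\}^d$ requires $2^{\Omega_\delta(d)}$ bits, whereas ratio $2$ takes $d$ bits.
- We show that $2$ is the threshold for polynomial communication for every fixed $m\ge2$, with a lower bound exponential in a power of $d$.
- We show that three agents already need $2^{\Omega(d)}$ bits for some constant ratio above $1$.
- We transfer the first bound to the semi-discrete problem of [4] with small regularization.

**Related works:** The ratio-$2$ guarantee is known; see [5, 6]. Computing barycenters is NP-hard when the number of measures and the dimension grow [7], but this does not bound communication. Bit complexity for distributed linear systems and linear programs is studied in [8], and for sampling couplings in [9]. For the different task of estimating the transport *distance* on $\{0,1\}^d$, Andoni, Indyk and Krauthgamer [10] proved an $\Omega(d)$ bound at constant approximation, using uniform measures on cosets of a code as in [11]. We know of no earlier superpolynomial communication bound for sampling a barycenter.

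We use three published results as black boxes: a collision lower bound [12], a lifting theorem [13], and an analysis of Reed–Muller testing [14]. We also borrow several ideas. Our first encoding is inspired by the number-on-the-forehead model [15]. The second combines coset measures with the short code [16] and the linearization of quadratic equations used in [17]. Lemma 5 combines Simon's problem [18] with the construction of induced matchings from slabs of an additive function in [19].

Section 2 defines the model. Section 3 relates sampling to search problems, and Section 4 gives two general encodings. Section 5 states the main results, and Section 6 discusses what remains open. Proofs are in the appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\#S$ is the size of a set, and $e_i$ is the $i$-th unit vector. Throughout, $\delta\in(0,1)$ and $\kappa\triangleq\delta/16$. Each construction has a scale $\sigma\ge1$, and we write $|x|^2\triangleq\|x\|^2/\sigma$. Hidden constants may depend on $m$ and $\delta$ unless stated otherwise.

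## 2 Problem Statement and Results

Agent $i\in\{1,\dots,m\}$ knows a nonempty set $S_i\subseteq\{0,1\}^d$, and $\mu_i$ is the uniform measure on it. Let $\mathcal W(\mu,\nu)$ be the minimum of $\mathbb E\|X-Z\|^2$ over couplings of $X\sim\mu$ and $Z\sim\nu$. For probability measures $\nu$ on $\mathbb R^d$, define
$$F(\nu)\triangleq\frac1m\sum_{i=1}^m\mathcal W(\mu_i,\nu),\qquad F^*\triangleq\min_\nu F(\nu).$$

The agents share randomness and broadcast messages for any number of rounds. The cost of a protocol is the worst-case total number of bits. At the end, agent 1 outputs a point $Z\in\mathbb R^d$. The protocol is a *$\rho$-sampler* if, for every input, the law $\nu$ of $Z$ satisfies $F(\nu)\le\rho F^*$. We denote the least cost of a $\rho$-sampler by $C_{m,d}(\rho)$.

**Proposition 1.** $C_{m,d}(2)\le d$ *and* $C_{m,d}(1)\le m2^d$.

**Remark 1.** A protocol on any network can be simulated by broadcasts, so our lower bounds hold for every topology. They also hold if agent 1 must output a random measure whose mean is a good barycenter, since that agent can then sample from its output.

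**Table 1:** Bits needed to draw one point, for large $d$.

| Ratio | Agents | Bound | Source |
|---|---|---|---|
| $2$ | any $m$ | at most $d$ | Proposition 1 |
| $2-\delta$ | $m\ge(48/\delta)^2$ | at least $2^{c(\delta)d}$ | Theorem 1 |
| $2-\delta$ | any fixed $m\ge2$ | at least $2^{d^{c/\log(2/\delta)}}$ | Theorem 2 |
| $1+\varepsilon_0$ | $m=3$ | at least $2^{cd}$ | Theorem 3 |
| $1$ | any $m$ | at most $m2^d$ | Proposition 1 |

## 3 Sampling and Search

### 3.1 What a good sample reveals

We repeatedly use the following identity, in which $\bar x$ is the mean of $x_1,\dots,x_m$:
$$\frac1m\sum_i|x_i-z|^2=|\bar x-z|^2+V(x),\qquad V(x)\triangleq\frac1{2m^2}\sum_{i,j}|x_i-x_j|^2.\tag{1}$$

In our instances, the measures can be coupled so that all pairwise squared distances are about $2$, which gives $V\approx1-1/m$. Pairs that are not this close have squared distance at least about $4$. A tuple with no close pair therefore costs about twice as much, so a sampler with ratio below $2$ must reveal close pairs.

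**Lemma 1.** *Suppose the output law satisfies*
$$F(\nu)\le(2-3\delta/4)(1-1/m)\,\sigma.\tag{2}$$
*With $O(d\log d)$ further bits, all agents learn a point $Z'$ that can be coupled with $X_i\sim\mu_i$ so that, with probability at least $\kappa$,*
$$\frac1m\sum_i|X_i-Z'|^2\le2(1-1/m)-2\kappa.\tag{3}$$

### 3.2 Two search problems

Close pairs will encode solutions of the following problems. In each, one half of the instance belongs to Alice and the other to Bob.

**Collision.** Let $N$ be a power of $4$. Alice holds $a\in[\sqrt N]^N$ and Bob holds $b\in[\sqrt N]^N$. The map $v\mapsto(a_v,b_v)$ is two-to-one. A solution is a pair $v\ne v'$ with the same image.

**Shift.** For a large integer $k$, put $s=10k$ and $\eta=1/(8s)$. A function $g:\mathbb F_2^k\to\{-1,0,1\}$ is *valid with shift* $\xi\ne0$ if $g(x+\xi)=-g(x)$ for all $x$ and, for uniform $x$,
$$\Pr[g(x)=1]\in[\eta-\eta/k,\ \eta+\eta/k],\qquad\Pr[g(x)=-1,\ g(x+\alpha)=1]\le2\eta^2\quad\text{for all }\alpha\ne\xi.\tag{4}$$
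Each value $g(x)$ is written as a difference of two bits. Each bit is the inner product modulo $2$ of two *shares* of length $Kk$, one held by Alice and one by Bob. Here $K$ is a large absolute constant. An instance encodes a valid $g$, and its solution is $\xi$, which is unique by (4).

**Lemma 2.** *Fix $m$, $J$ and $p>0$. Let $m$ agents share $J$ instances of one of these problems, in a fixed pattern where no agent holds both halves of an instance. Suppose a protocol announces a list for each instance, of length $O(1)$ for Collision or $O(k)$ for Shift. Suppose that, for all instances, with probability at least $p$ some list contains a solution of its instance. Then the cost is $\Omega(N^{1/12})$ for Collision and $\Omega(2^{k/2})$ for Shift.*

## 4 General Encodings into the Cube

The first encoding handles linear constraints. Its dimension is linear in the length of the hidden object, but it needs many agents.

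**Lemma 3.** *Let $m\ge(48/\delta)^2$. Let $L_1,\dots,L_m$ be linear maps on a nonzero finite vector space $H$ over $\mathbb F_2$ whose kernels span $H$. Put $\sigma=\lfloor d/(m\lceil2/\kappa\rceil)\rfloor$ and assume $\sigma\ge4\kappa^{-2}\ln\#H$. For each $i$ there is a rule turning a nonempty set $T_i\subseteq L_i(H)$ into a set $S_i\subseteq\{0,1\}^d$, such that:*

*(a) If some random $h\in H$ has $L_ih$ uniform on $T_i$ for every $i$, then $F^*\le(1-1/m)\sigma$. Moreover, $F(\nu)\le\sigma$ for some $\nu$ supported on $\{0,1\}^d$.*

*(b) From any points $x_i\in S_i$ with $V(x)\le2(1-1/m)-2\kappa$, and without knowing the sets $T_i$, one can compute a set $I$ of five agents and an $h\in H$ with $L_jh\in T_j$ for all $j\in I$.*

The second encoding works for any number of agents and any circuit, at the price of a polynomial increase in dimension.

**Lemma 4.** *There is an integer $t=O(\log(2/\delta))$, with an absolute hidden constant, for which the following holds. Consider a NAND circuit with $M>t$ wires and input strings $u_1,\dots,u_m$, whose output is not a function of any single $u_j$. Let $d\ge(16(M+m+1))^t$ and $\sigma=2^{-t}d$. For each $i$ there are disjoint nonempty sets $P_i(u)\subseteq\{0,1\}^d$ of equal size, indexed by the values $u$ of $u_i$, such that:*

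*(a) If $(u_1,\dots,u_m)$ is accepted, the uniform measures on the sets $P_i(u_i)$ have a coupling with $|X_i-X_j|^2\le2+\kappa$ for all $i,j$.*

*(b) Distinct points $x,x'\in\bigcup_uP_i(u)$ satisfy $|x-x'|^2\ge4-\kappa$.*

*(c) If $i\ne j$, $x\in P_i(u)$, $x'\in P_j(u')$ and $|x-x'|^2<4-\kappa$, then some accepted input has $u_i=u$ and $u_j=u'$.*

## 5 Main Results and Analysis

A collision can be certified by five linear views, each of which has a law known to Alice or to Bob. Lemma 3 then gives the exponential bound.

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ such that, for all $m\ge(48/\delta)^2$ and $d\ge d_0$,*
$$C_{m,d}(2-\delta)\ge2^{cd}.$$

That argument needs many close pairs at once. With few agents, a single close pair must already reveal a solution. We therefore construct a nearly perfect matching whose typical edges are hard to find.

**Lemma 5.** *There are a predicate $R$, computed by a circuit of size $k^{O(1)}$, and a map $\ell$ from pairs of strings to lists of length at most $k$, with the following property. From their halves of a Shift instance, Alice and Bob can define sets of strings $A$ and $B$ without communicating, such that:*

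*(a) Some bijection $\pi:A\to B$ satisfies $R(a,\pi(a))$ for a $1-o(1)$ fraction of $a\in A$.*

*(b) A $1-o(1)$ fraction of the strings in each set can be designated typical, so that $\xi\in\ell(a,b)$ whenever $a\in A$ and $b\in B$ are typical and $R(a,b)$ holds.*

*The $o(1)$ terms are uniform over instances as $k\to\infty$. For either argument of $R$ fixed, some value of the other is rejected.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $m\ge2$, every $\delta\in(0,1)$ and all $d\ge d_0(m,\delta)$,*
$$C_{m,d}(2-\delta)\ge2^{d^{\,c/\log(2/\delta)}}.$$

For ratios close to $1$, three agents suffice for a fully exponential bound.

**Theorem 3.** *There are $\varepsilon_0,c>0$ such that $C_{3,d}(1+\varepsilon_0)\ge2^{cd}$ for all large $d$.*

Finally, consider the setting of [4]. Take the support $\mathcal Z=\{0,1\}^d$, so $n=2^d$, and let the measures have bounded densities on $[0,1]^d$. For a probability vector $p$ on $\mathcal Z$, define
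$$\mathcal W_\gamma(\mu,p)\triangleq\min_\pi\Big\{\tfrac1d\,\mathbb E_\pi\|Y-Z\|^2+\gamma\,\mathrm{KL}\big(\pi\,\big\|\,\mathrm{Unif}([0,1]^d\times\mathcal Z)\big)\Big\},$$
where $\pi$ ranges over couplings of $\mu$ and $p$. The transport cost here lies in $[0,1]$.

**Corollary 1.** *There are absolute constants $m$ and $c>0$ such that the following holds for large $d$ and $0\le\gamma\le c/d$. Suppose a protocol outputs a point of $\mathcal Z$ whose law, for every input, minimizes $\frac1m\sum_i\mathcal W_\gamma(\mu_i,\cdot)$ up to additive error $c$. Then it sends at least $n^c$ bits.*

## 6 Discussion and Future Work

For every fixed $m\ge2$, the best constant ratio achievable with $\mathrm{poly}(d)$ bits is exactly $2$, and forwarding a raw sample attains it. In the regime of Corollary 1, no quantization scheme or amount of interaction makes the total communication polylogarithmic in $n$.

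Our exponents are small, and we do not show that the linear dependence on $n$ in [4] is necessary for sampling. We also do not determine whether two agents need $2^{\Omega(d)}$ bits. The bounds are worst-case, so structured classes such as log-concave measures may admit much cheaper samplers.

## References

[1] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] C. A. Uribe, D. Dvinskikh, P. Dvurechensky, A. Gasnikov, A. Nedić. Distributed computation of Wasserstein barycenters over networks. arXiv:1803.02933.

[3] P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe, A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. arXiv:1806.03915.

[4] R. Krawtschenko, C. A. Uribe, A. Gasnikov, P. Dvurechensky. Distributed optimization with quantization for computing Wasserstein barycenters. arXiv:2010.14325.

[5] S. Borgwardt. An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research*, 2022.

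[6] J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. *Comput. Optim. Appl.*, 2023.

[7] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[8] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.

[9] H. Mai et al. Field codes for distributed coupling samplers and certified empirical transport. arXiv:2607.27078.

[10] A. Andoni, P. Indyk, R. Krauthgamer. Earth mover distance over high-dimensional spaces. *SODA*, 2008.

[11] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

[12] M. Göös, S. Jain. Communication complexity of collision. arXiv:2208.00029.

[13] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.

[14] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, D. Zuckerman. Optimal testing of Reed–Muller codes. arXiv:0910.0641.

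[15] A. Chandra, M. Furst, R. Lipton. Multi-party protocols. *STOC*, 1983.

[16] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. *FOCS*, 2012.

[17] P. Austrin, S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *ICALP*, 2011.

[18] D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 1997.

[19] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

## A Proof of Proposition 1

Broadcasting all sets takes $m2^d$ bits. For ratio $2$, a uniformly random agent broadcasts one sample, so $\nu=\frac1m\sum_j\mu_j$. Glue optimal couplings of an exact barycenter $Z$ with each $X_i\sim\mu_i$. By (1),
$$F(\nu)\le\frac1{m^2}\sum_{i,j}\mathbb E\|X_i-X_j\|^2\le\frac2m\sum_i\mathbb E\|X_i-Z\|^2=2F^*.\qquad\blacksquare$$

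## B Proof of Lemma 1

Glue optimal couplings of the output $Z$ with each $X_i$. Agent 1 projects $Z$ onto $[0,1]^d$, rounds each coordinate down to a multiple of $\kappa/d$, and broadcasts the result $Z'$. Projection does not increase distances to points of the cube, and rounding adds at most $2\kappa$ to each squared distance.

Since $1-1/m\ge1/2$, the left side of (3) has expectation at most $2(1-1/m)-6\kappa+2\kappa$. This is $2\kappa$ less than the right side, which is at most $2$. By Markov's inequality, (3) fails with probability at most $1-\kappa$. $\blacksquare$

## C Proof of Lemma 2

We use two published results.

- **[12, Theorem 1].** Deciding with bounded error whether $v\mapsto(a_v,b_v)$ is one-to-one or two-to-one requires $\Omega(N^{1/12})$ bits.
- **[13, Theorem 1.2, for inner product].** Take a search problem on $n'$ bits. Represent each bit as the inner product of two shares whose length is at least a sufficiently large constant times $\log n'$. A public-coin protocol of cost $C$ and error $0.1$ then yields a randomized decision tree with $O(C+1)$ queries and error $0.1+o(1)$.

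*Reduction to two parties.* Let the given protocol have cost $C$. Draw the $J$ instances independently from an arbitrary distribution $\mathcal D$. For some $j$, the $j$-th list contains a solution with probability at least $p/J$. Fix the coins and the other instances so that this remains true. Bob simulates the agents holding the second half of instance $j$, and Alice simulates the rest.

This gives a deterministic protocol of cost $C$ with success at least $p/J$ under $\mathcal D$. By the minimax theorem, some public-coin protocol has this success on every instance. Repeating it $O(J/p)$ times and joining the lists gives success $0.9$ at cost $O(C)$. Extend the protocol arbitrarily to inputs that violate the promise.

*Collision.* Alice and Bob check each listed pair with one bit each. No pair passes on a one-to-one input, so $C=\Omega(N^{1/12})$.

*Shift.* Apply lifting to the problem of listing at most $k^2$ strings that include $\xi$, where any answer is allowed for invalid $g$. We obtain a tree with $Q=O(C+1)$ queries.

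Choose $\xi\ne0$ uniformly. Independently on each pair $\{x,x+\xi\}$, let $g$ take the values $(1,-1)$, $(-1,1)$, $(0,0)$ with probabilities $\eta$, $\eta$, $1-2\eta$. Use a fixed two-bit encoding of each value. The statistics in (4) have means $\eta$ and at most $\eta^2$, and one pair changes them by at most $4\cdot2^{-k}$. By McDiarmid's inequality and a union bound over $\alpha$, the function $g$ is valid with probability $1-o(1)$. So the tree lists $\xi$ with probability at least $0.9-o(1)$.

Until two queried points sum to $\xi$, the values seen can be coupled with i.i.d. values that are independent of $\xi$. Hence the tree lists $\xi$ with probability at most $(Q^2+k^2)/(2^k-1)$. It follows that $Q=\Omega(2^{k/2})$. $\blacksquare$

## D Proof of Lemma 3

*Construction.* Let $q=\lceil2/\kappa\rceil$, and assign an independent uniform word in $[q]^\sigma$ to each element of $H$. By Hoeffding's inequality, two words agree in more than $\kappa\sigma$ places with probability at most $e^{-\kappa^2\sigma/2}\le(\#H)^{-2}$. Fix an assignment with no such pair, and replace each letter by a unit vector. This gives $E:H\to\{0,1\}^{q\sigma}$ with
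$$|E(y)|^2=1,\qquad|E(y)-E(y')|^2\ge2-2\kappa\quad(y\ne y').\tag{5}$$

Let $K_j=\ker L_j$. For $y\in K_1\times\dots\times K_m$, let $z(y)=(E(y_1),\dots,E(y_m))$, padded with zeros to length $d$. Let $x_i(y)$ be $z(y)$ with block $i$ replaced by zeros. Define
$$S_i=\Big\{x_i(y):\ y\in\textstyle\prod_jK_j,\ \ L_i\big(\sum_{j\ne i}y_j\big)\in T_i\Big\}.$$

*(a)* The sum map $\prod_jK_j\to H$ is linear and onto, so its fibers have a common size $f$. Given $h$, draw $y$ uniformly from its fiber. The probability of a given value of $(y_j)_{j\ne i}$ is
$$\frac1f\sum_{y_i\in K_i}\Pr\Big[h=\sum_jy_j\Big]=\frac1f\Pr\Big[L_ih=L_i\sum_{j\ne i}y_j\Big].$$
Thus $x_i(y)$ is uniform on $S_i$. Also $|x_i(y)-x_j(y)|^2=2$ for $i\ne j$, and $|x_i(y)-z(y)|^2=1$. By (1), the law of the mean of the points $x_i(y)$ gives the first bound. The law of $z(y)$ gives the second.

*(b)* Join $i\ne j$ by an edge if $x_i$ and $x_j$ agree outside blocks $i$ and $j$. Joined points have squared distance $2$. By (5), other pairs have squared distance at least $4-2\kappa$. If the graph has average degree $D$, then
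$$V(x)\ge2(1-1/m)-\kappa-D/m.$$
Hence $D\ge\kappa m\ge3\sqrt m$. By convexity, $\sum_j\binom{\deg j}2\ge m\binom D2>4\binom m2$. So some two vertices $i,i'$ have a set $I$ of five common neighbors.

Read $y_l\in K_l$ from block $l$ of $x_i$ for each $l\ne i$, and read $y_i\in K_i$ from block $i$ of $x_{i'}$. For $j\in I$, the point $x_j$ agrees with $x_i$ outside blocks $i,j$, and with $x_{i'}$ on block $i$. Therefore $x_j=x_j(y)$. Put $h=\sum_ly_l$. Since $y_j\in K_j$, we get $L_jh=L_j\sum_{l\ne j}y_l\in T_j$. $\blacksquare$

## E Proof of Lemma 4

We use the following result.

- **[14, Theorem 1].** There is an absolute $\epsilon_1>0$ with this property. If $f:\mathbb F_2^S\to\mathbb F_2$ has relative distance $\Delta$ from the polynomials of degree at most $D$, then its sum over a uniform affine subspace of dimension $D+1$ is nonzero with probability at least $\min\{2^D\Delta,\epsilon_1\}$.

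Let $t\ge3$ be the least integer for which $\theta=2^{-t}$ satisfies $43\theta\le\kappa$ and $4\theta\le\epsilon_1$. Put $S=M+m$.

*The embedding.* Consider linear functionals $\Lambda$ on the space of polynomial functions of degree at most $t$ on $\mathbb F_2^S$. Each is a sum of evaluations $\sum_{v\in U}\mathrm{ev}_v$. Call the least possible $\#U$ the *rank* of $\Lambda$. Its parity is $\Lambda(1)$.

Let $G$ be a uniform affine subspace of codimension $t$. Its indicator has degree $t$, so we may define $\omega(\Lambda)=\Pr[\Lambda(1_G)=1]$. This is the probability that $\#(U\cap G)$ is odd. There are three cases of interest.

- If the rank is at most $2$, then $\omega\le2\theta$.
- If the rank is between $4$ and $7$, then $\omega\ge\Pr[\#(U\cap G)=1]\ge4\theta-42\theta^2$. Here we used that two distinct points both lie in $G$ with probability at most $\theta^2$.
- If the rank is at least $8$, then $\omega\ge4\theta$. Indeed, by Reed–Muller duality, two sets define the same functional exactly when their indicators differ by a polynomial of degree at most $D=S-t-1$. For a minimal $U$, the indicator thus has $\Delta=2^{-S}\#U$. The cited theorem gives $\omega\ge\min\{\theta\,\#U/2,\epsilon_1\}$.

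There are at most $2^{(S+1)^t}$ functionals, and $d\ge\theta^{-4}(S+1)^t$. By Hoeffding's inequality, we can fix $G_1,\dots,G_d$ whose empirical frequencies are within $\theta^2$ of $\omega(\Lambda)$ for every $\Lambda$. The linear map $\phi(\Lambda)=(\Lambda(1_{G_l}))_{l\le d}$ then satisfies
$$|\phi(\Lambda)-\phi(\Lambda')|^2\ \begin{cases}\le2+\kappa&\text{if }\Lambda+\Lambda'\text{ has rank at most }2,\\ \ge4-\kappa&\text{if }\Lambda+\Lambda'\text{ has rank at least }4.\end{cases}\tag{6}$$

*The sets.* Write the variables as $(w,\tau)\in\mathbb F_2^M\times\mathbb F_2^m$, where $w$ lists the wire values and $u_j(w)$ is the $j$-th input string. Let $\mathcal Q$ contain $1+w_l+w_{l'}w_{l''}$ for each gate $l$ with inputs $l',l''$, together with $1+w_{\rm out}$. The common zeros of $\mathcal Q$ are the accepting computations. Let $\mathcal C_i(u)$ be the set of functionals satisfying, coordinatewise,
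$$\Lambda(1)=0,\quad\Lambda(w)=0,\quad\Lambda(\tau)=e_i,\quad\Lambda(\tau_ju_j(w))=\begin{cases}u&j=i\\0&j\ne i\end{cases},\quad\Lambda(\tau_jQ)=0\tag{7}$$
for all $j$ and all $Q\in\mathcal Q$. Set $P_i(u)=\phi(\mathcal C_i(u))$.

The polynomials in (7) are linearly independent. To see this, take a vanishing combination. Setting $\tau=0$ removes $1$ and the coordinates of $w$. Setting $\tau=e_j$ leaves a combination of $1$, the coordinates of $u_j$, and $\mathcal Q$. The gate polynomials vanish on correct computations. Since the output is not a function of $u_j$, the coefficient of $1+w_{\rm out}$ is zero, and then so are those of $1$ and $u_j$. Finally, each gate polynomial contains a variable absent from all earlier ones.

Hence the sets $\mathcal C_i(u)$ are distinct cosets of a single subspace $\mathcal K$.

*(a)* Let $w$ be the accepting computation, and draw $\Lambda_0$ uniformly from $\mathcal K$. Then $\Lambda_0+\mathrm{ev}_{(w,0)}+\mathrm{ev}_{(w,e_i)}$ is uniform on $\mathcal C_i(u_i)$. Any two of these functionals differ by rank at most $2$, so (6) applies.

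*(b) and (c).* Take distinct $\Lambda\in\mathcal C_i(u)$ and $\Lambda'\in\mathcal C_j(u')$, allowing $i=j$. Suppose their images have squared distance less than $4-\kappa$. Their sum has positive even rank, so by (6) it equals $\mathrm{ev}_{(w,\tau)}+\mathrm{ev}_{(w',\tau')}$. By (7), $w=w'$ and $\tau+\tau'=e_i+e_j$.

If $i=j$, the sum is zero, a contradiction. This proves (b). It also shows that $\phi$ is injective on $\bigcup_u\mathcal C_i(u)$, so the sets $P_i(u)$ are disjoint and of equal size.

If $i\ne j$, the sum maps both $\tau_if$ and $\tau_jf$ to $f(w)$, for any polynomial $f$ of degree at most $2$ in the wires. By (7), $w$ is an accepting computation with $u_i(w)=u$ and $u_j(w)=u'$. $\blacksquare$

## F Proof of Theorem 1

First fix $m$. Identify $[N]$ with the field $\mathbb F_N$ and $[\sqrt N]$ with a subset of it. Given a Collision instance, draw $v$ uniformly and let $v'$ be its partner. Draw $\lambda\ne0$ uniformly and independently, and form
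$$(\lambda,u,u',\alpha,\beta)=(\lambda,\lambda v,\lambda v',a_v,b_v)\in\mathbb F_N^5.$$
Consider the five linear views
$$(\lambda,u,\alpha),\qquad(\lambda,u',\alpha),\qquad(\lambda,u,\beta),\qquad(\lambda,u',\beta),\qquad u+u'.$$
The first two are each uniform on $\{(\lambda,\lambda v,a_v):\lambda\ne0,\ v\in\mathbb F_N\}$, which Alice knows. The next two are uniform on the corresponding set for $b$, which Bob knows. The last is uniform on $\mathbb F_N\setminus\{0\}$. Conversely, any vector whose five views lie in these sets yields the collision $(u/\lambda,u'/\lambda)$.

Take one instance for every set of five agents, and assign its five views to those agents in increasing order. The first two agents receive $a$, and the next two receive $b$. Let $H$ be the product of the $\binom m5$ copies of $\mathbb F_N^5$. Let $L_i$ collect the views assigned to agent $i$, and let $T_i$ be the product of the corresponding sets. Agent $i$ knows $T_i$. Each factor of $H$ is unseen by some agent, so the kernels span $H$.

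Since $\ln\#H=5\binom m5\ln N$, Lemma 3 applies with some $N=2^{\Omega(d)}$. Drawing the factors of $h$ independently as above gives $F^*\le(1-1/m)\sigma$. Thus a $(2-\delta)$-sampler satisfies (2).

Apply Lemma 1, and let each agent broadcast a point $x_i\in S_i$ nearest to $Z'$. If (3) holds, then $V(x)\le2(1-1/m)-2\kappa$ by (1). Lemma 3(b) returns $I$ and $h$, and the factor of $h$ indexed by $I$ solves that instance. This happens with probability at least $\kappa$. By Lemma 2,
$$C_{m,d}(2-\delta)+O(d\log d)=\Omega(N^{1/12})=2^{\Omega(d)}.$$

It remains to make the constants independent of $m$. Let $m_1=\lceil(96/\delta)^2\rceil$. If $\lfloor m/m_1\rfloor\ge4/\delta$, divide the agents into $m_1$ groups whose sizes differ by at most one, and give each group a common measure. The group weights differ by a factor of at most $1+\delta/4$, and $(2-\delta)(1+\delta/4)\le2-\delta/2$. Hence $C_{m,d}(2-\delta)\ge C_{m_1,d}(2-\delta/2)$. Only finitely many other values of $m$ remain. $\blacksquare$

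## G Proof of Lemma 5

Let $r=4s^3$, so that $2\eta r=s^2$. A *vertex* is a tuple $(x_1,\dots,x_r)\in(\mathbb F_2^k)^r$ together with a sign $\varsigma\in\{-1,1\}$. It is *active* if
$$0.9s\le\varsigma\sum_lg(x_l)\le s.$$
For a uniform vertex, the sum has mean zero and variance $(1+o(1))s^2$. By the Berry–Esseen theorem, the fraction of active vertices tends to $p_0=\Pr[0.9\le\mathcal N(0,1)\le1]>0$, uniformly over valid $g$.

Two vertices are *adjacent with label* $\alpha\ne0$ if they have opposite signs and one tuple arises from the other by adding $\alpha$ to between $1$ and $s$ entries. Adjacency does not depend on $g$.

*The active vertices have a perfect matching.* Fix an integer $j\in[0.9s,s]$ and the number $n'$ of entries with $g(x_l)\ne0$. Consider the vertices with sign $-1$ and sum $-j$, and those with sign $1$ and sum $j$. Join a vertex of the first kind to every vertex of the second kind obtained by adding $\xi$ to $j$ of its entries with $g=-1$. When nonempty, this bipartite graph is regular of degree $\binom{(n'+j)/2}j\ge1$, so it has a perfect matching. Let $\iota$ be the involution that swaps matched vertices and fixes inactive ones.

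*Other labels rarely join active vertices.* Call an active vertex *exceptional* if it has an active neighbor with a label $\alpha\ne\xi$. Along such an edge, at most $s$ entries change the sum by at least $1.8s$. So at least $0.8s=8k$ entries satisfy $g(x_l)=\varsigma$ and $g(x_l+\alpha)=-\varsigma$. By (4), this has probability at most $2\eta^2$ per entry, for either sign. The fraction of exceptional vertices is therefore at most
$$2^k\binom r{8k}(2\eta^2)^{8k}\le2^k\Big(\frac{2e\eta^2r}{8k}\Big)^{8k}=2^k\Big(\frac{10e}{64}\Big)^{8k}\le2^{-7k}.$$

*The strings.* For each sequence of $k$ vertices, $A$ contains the string that lists those vertices and Alice's shares of $g$ at all their entries. Define $B$ in the same way with Bob's shares. The predicate $R(a,b)$ requires that:

1. At each position, the two vertices are either adjacent, or equal and inactive.
2. At most $\frac54p_0k$ positions are adjacent.

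For equal vertices, activity is computed from the two sets of shares. Thus $R$ has a circuit of size $k^{O(1)}$ that does not depend on the instance. It rejects if the first vertices have the same sign and different tuples. Let $\ell(a,b)$ list the labels at the adjacent positions.

*(a)* Let $\pi$ apply $\iota$ at every position. Condition 1 always holds. Condition 2 holds with probability $1-o(1)$ by Hoeffding's inequality.

*(b)* Call a string typical if it has at least $\frac34p_0k$ active vertices and no exceptional vertex. A $1-o(1)$ fraction of strings are typical. Suppose $a,b$ are typical and $R(a,b)$ holds. All active vertices of both strings lie at adjacent positions. Since $\frac34+\frac34>\frac54$, some adjacent position has two active vertices. They are not exceptional, so their label is $\xi$. $\blacksquare$

## H Proof of Theorem 2

Give each pair of agents $i<j$ a Shift instance, with $i$ as Alice and $j$ as Bob. A *record* of agent $i$ consists of one string from its set in Lemma 5 for each of its $m-1$ instances. Consider the circuit that takes $m$ records and checks $R$ for every pair. It has $M\le m^2k^{O(1)}$ wires, with an absolute exponent. Its output is not a function of one record, because an accepted input can be made rejecting by changing another record.

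Lemma 4 therefore applies for all large $d$, with some $k\ge d^{c'/\log(2/\delta)}$ and an absolute $c'>0$. Let $S_i$ be the union of $P_i(u)$ over the records $u$ of agent $i$. A uniform point of $S_i$ has a uniform record.

*The optimum.* Couple the records using the bijections of Lemma 5(a), independently for different pairs. They are accepted with probability $1-o(1)$. In that case couple the points by Lemma 4(a), and otherwise couple them arbitrarily. All squared distances $|x-x'|^2$ in the cube are at most $2^t$, so (1) gives
$$F^*/\sigma\le(1-1/m)(1+\kappa/2)+o(1)\le(1-1/m)(1+\delta/8).$$
Since $(2-\delta)(1+\delta/8)\le2-3\delta/4$, a $(2-\delta)$-sampler satisfies (2).

*The lists.* Apply Lemma 1. Each agent broadcasts the records of all $x\in S_i$ with $|x-Z'|^2\le2-\kappa$. If there are $n'\ge1$ such points, then (1) and Lemma 4(b) give
$$2-\kappa\ge(1-1/n')(2-\kappa/2),$$
so $n'\le4/\kappa$. For each instance, join the lists $\ell(a,b)$ over the strings broadcast by its two owners. The resulting list has length $O(k)$.

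*Some list contains a solution.* With probability at least $\kappa-o(1)$, inequality (3) holds and all strings in the records of $X_1,\dots,X_m$ are typical. Assume this event, and let $I=\{i:|X_i-Z'|^2\le2-\kappa\}$.

Suppose $|X_i-X_j|^2\ge4-\kappa$ for all distinct $i,j\in I$. Then (1) gives $\sum_{i\in I}|X_i-Z'|^2\ge(\#I-1)(2-\kappa)$, which also holds when $I$ is empty. Adding the agents outside $I$, we get
$$\frac1m\sum_i|X_i-Z'|^2\ge(1-1/m)(2-\kappa)\ge2(1-1/m)-\kappa,$$
contradicting (3).

Hence some distinct $i,j\in I$ have $|X_i-X_j|^2<4-\kappa$. Their records were broadcast. By Lemma 4(c), their strings for the instance $\{i,j\}$ satisfy $R$. By Lemma 5(b), the list for that instance contains its shift.

Lemma 2 now gives $C_{m,d}(2-\delta)+O(d\log d)=\Omega(2^{k/2})$. The theorem follows for any $c<c'$. $\blacksquare$

## I Proof of Theorem 3

Let $v\mapsto(a_v,b_v)$ be one-to-one or two-to-one. Take a code $E$ on $[N]$ satisfying (5) with $\delta=1/2$. It has length $O(\log N)$, so we may take $N=2^{\Omega(d)}$. Define
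$$S_1=\{(E(v),E(a_v),0)\}_v,\quad S_2=\{(E(v),0,E(b_v))\}_v,\quad S_3=\{(0,E(\alpha),E(\beta))\}_{\alpha,\beta\in[\sqrt N]}.$$
Alice simulates agents 1 and 3, and Bob simulates agent 2.

By (1), $f^*=F^*/\sigma$ is the minimum of $\mathbb EV(X)$ over couplings. A triple has $V=6/9$ if each pair agrees on its shared block, and $V\ge7/9$ otherwise. A one-to-one map is a bijection onto $[\sqrt N]^2$, so in that case $f^*=6/9$. For a two-to-one map, half of $S_3$ belongs to no agreeing triple, so $f^*\ge6/9+1/18$.

Every support point has $|x|^2=2$, so $|\bar X|^2=2-V(X)$ and $f^*\le2$. Glue optimal couplings with the output $Z$ of a $(1+\varepsilon_0)$-sampler. By (1), $\mathbb E|Z-\bar X|^2\le2\varepsilon_0$ and $f^*\le\mathbb EV(X)\le f^*+2\varepsilon_0$.

The function $\psi(z)=\min\{|z|^2,2\}$ is $2\sqrt2$-Lipschitz. Therefore $\mathbb E\psi(Z)$ is within $2\varepsilon_0+4\sqrt{\varepsilon_0}$ of $2-f^*$. For small $\varepsilon_0$, Alice distinguishes the two cases by averaging $\psi(Z)$ over a constant number of independent runs. The bound follows from [12, Theorem 1]. $\blacksquare$

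## J Proof of Corollary 1

Use the instances of Appendix F with $\delta=1/2$ and $m=96^2$. Here $\sigma=\Omega(d)$, and by Lemma 3(a) some law on $\mathcal Z$ has $F\le\sigma$.

Replace each atom by the uniform measure on the cube of side $c$ in the corresponding corner of $[0,1]^d$. This changes each normalized transport cost by at most $2c$. By the chain rule, the KL term equals a constant depending only on $\mu_i$ plus a number in $[0,\ln n]$. Also $\gamma\ln n\le c$.

So a law $p$ that is $c$-optimal for the regularized problem is $2c$-optimal for the unregularized smoothed problem on $\mathcal Z$. For the original measures this gives $F(p)\le\sigma+6cd$. When $c$ is small enough,
$$F(p)\le\tfrac32\sigma\le\tfrac{13}8(1-1/m)\sigma,$$
which is (2). Appendix F uses no other property of the sampler, so the cost is $2^{\Omega(d)}$. Decreasing $c$ if necessary gives the bound $n^c$. $\blacksquare$
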